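\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Kt}{\ensuremath{\mathbf{K}_t}}
\newcommand{\Kf}{\ensuremath{\mathbf{K}_t^{\mathrm{fin}}}}
\newcommand{\Ct}{\ensuremath{\mathbf{C}_t}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\eop}{\hspace*{\fill}$\triangleleft$}

\begin{document}
\mainmatter
\title{Symbolic model checking of tense logic with positive finite-set quantifiers on rational Kripke models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite-set quantifiers on rational Kripke models}
\institute{}
\maketitle

\begin{abstract}
Bekker and Goranko proved that the formulae of the basic tense logic \Kt{} define effectively regular sets in rational Kripke models. We extend their theorem to a logic \Kf{} with quantifiers over finite sets of states. The quantifiers may be nested and alternated freely, provided that each variable occurs positively in the scope of its existential quantifier. Every closed formula of \Kf{} defines an effectively regular set in every rational Kripke model, so model checking is decidable. We also prove a converse of the original theorem for locally finite models. Consider any property of states that depends only on a neighborhood of fixed radius and on finitely many propositions. It is regular in all locally finite rational Kripke models if and only if it is definable in \Kt{} over locally finite models. Finally, we determine which formulae with counting modalities are regular in all rational Kripke models, answering a question of Bekker and Goranko.
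\end{abstract}

\section{Introduction}\label{sec:intro}

Symbolic verification of an infinite-state system needs a finite representation of sets of states that is preserved by the operations of the specification language. Regular languages are the usual choice. One of the largest classes of systems to which they apply is that of \emph{rational graphs} \cite{Morvan}, whose vertices are words and whose edges are recognized by an asynchronous transducer. Little is decidable at this level of generality. Reachability is not, and there is a rational graph with an undecidable first-order theory \cite{Thomas}.

Bekker and Goranko \cite{BG} equipped rational graphs with regular valuations and proved that, in the resulting \emph{rational Kripke models}, every formula of the tense logic \Kt{} defines an effectively regular set. They lifted this to hybrid logic with the difference modality and to a word-based star-free dynamic logic. They asked whether counting modalities, including `there are infinitely many successors', preserve regularity too. To \cite{To} later showed that modal model checking is non-elementary already on a fixed automatic graph; see also \cite{GL}. Stronger logics are decidable on subclasses, notably first-order logic on rational trees \cite{CM} and first-order logic with the quantifier $\exists^\infty$ on automatic structures \cite{BlG}. For the class of all rational Kripke models we know of no regularity theorem that goes beyond \cite{BG}.

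In this paper we strengthen the theorem of Bekker and Goranko in two directions, and apply the results to their question.

\begin{enumerate}
\item \emph{A stronger logic on the same models.} We add the quantifier $\exists X$, `there is a finite set $X$ of states', for formulae in which $X$ occurs positively. Quantifiers, negations and modalities may be nested freely, and inner quantifiers may have outer variables in their scope. The logic can say, for example, that one finite set of states contains a response to every move of the environment. Every closed formula defines an effectively regular set in every rational Kripke model (Theorem~\ref{thm:main}).

\item \emph{A converse for locally finite models.} Call a property of states \emph{local} if it depends only on the isomorphism type of a neighborhood of fixed radius, over finitely many propositions. A local property is regular in all locally finite rational Kripke models if and only if it agrees with a \Kt-formula on locally finite models (Theorem~\ref{thm:converse}). The property is not assumed to be definable in any logic.

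\item \emph{Counting modalities.} A formula with counting modalities is regular in all rational Kripke models exactly when its meaning in those models is unchanged by replacing each `at least $k$', $k\geq1$, with `at least one' (Theorem~\ref{thm:counting}). In particular, `infinitely many successors' preserves regularity and `at least two successors' does not.
\end{enumerate}

On an automatic graph our quantifier reduces to first-order logic, because word lengths can be compared. On rational graphs that route is closed, and a single quantifier already expresses the limitedness problem solved by Hashiguchi \cite{Hashiguchi}. Our proof builds on the ideas developed for that problem. Stabilization is due to Leung \cite{Leung}. Ordered stabilization monoids, their evaluation trees and their powerset construction come from Colcombet's theory of cost functions with one bound \cite{ColCost}, and Toru\'nczyk \cite{Tor} treats that theory by means of limits of words. The closest work is Colcombet's magnitude monadic logic \cite{ColMag}, which decides statements about several bounds over finite words. From it we take the idea of handling several orders of magnitude by nonstandard methods. In our setting the quantifiers over bounds are interleaved with transductions, each of which introduces a new word of arbitrary length, and the conclusion is the regularity of a set. We give a full proof, which quotes from this theory only Simon's factorization forest theorem \cite{Simon}.

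The converse resembles the modal characterization and Lindstr\"om theorems; see \cite{BRV,Otto,BCV}. Those theorems assume invariance under bisimulation, whereas we derive it from regularity. The use of locally acyclic covers follows Otto \cite{Otto}, and our covers are the classical voltage graphs \cite{GT}.

Section~\ref{sec:prel} introduces the models and the logic. Section~\ref{sec:limits} defines limits of families of languages, and Section~\ref{sec:rec} develops finite recognizers for them. These are applied to model checking in Section~\ref{sec:mc}. Section~\ref{sec:local} contains the converse and the result on counting modalities.

\section{Preliminaries}\label{sec:prel}

\subsection{Rational Kripke models}

A \textbf{transducer} over $\Sigma$ is a finite automaton whose transitions are labeled by pairs from $(\Sigma\cup\{\varepsilon\})^2$. The relations on $\Sigma^*$ recognized by transducers are called \textbf{rational}. They are effectively closed under union, inverse, composition, componentwise concatenation and iteration, and restriction to regular sets. Their domains and ranges are effectively regular \cite{Berstel}.

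A morphism of free monoids is \textbf{alphabetic} if it maps each letter to a letter or to $\varepsilon$. Let $C$ be the set of transitions of a transducer for $R$, let $K\subseteq C^*$ be the regular set of its accepting runs, and let $f,g$ be the alphabetic morphisms that give the input and the output of a run. Then, for every $L\subseteq\Sigma^*$,
\begin{equation}\label{eq:nivat}
\{u\mid uRv\text{ for some }v\in L\}=f(K\cap g^{-1}(L)).
\end{equation}

\begin{definition}
A \textbf{rational Kripke model} (RKM) is a Kripke model $\M=(S,R,V)$ in which $S\subseteq\Sigma^*$ is regular, $R\subseteq S\times S$ is rational, and every $V(p)\subseteq S$ is regular. As an input to an algorithm, it is given by a transducer and automata.
\end{definition}

The logic \Kt{} extends propositional logic with the diamonds $\dia{R}$ and $\dia{R^{-1}}$ and their dual boxes. The \textbf{modal rank} of a formula is its nesting depth of modalities. The \textbf{extension} $\ext{\varphi}_\M$ is the set of states at which $\varphi$ is true.

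\subsection{The logic \Kf}

Until the end of Section~\ref{sec:mc} a model may carry finitely many rational relations on $S$, and $\alpha$ ranges over these relations and their inverses. We may thus include the universal relation $U=S\times S$, the inequality relation, and unions and compositions of given relations. Nominals are propositions with singleton values.

\begin{definition}
The formulae of \Kf{} are given by
\[
\varphi::=p\mid X\mid\neg\varphi\mid\varphi\vee\varphi\mid\dia{\alpha}\varphi\mid\exists X\varphi ,
\]
where $X$ is a set variable. The formula $\exists X\varphi$ may be formed only if each free occurrence of $X$ in $\varphi$ is \textbf{positive}, that is, under an even number of negations. It is true at a state if $\varphi$ is true there for some \emph{finite} value $X\subseteq S$. We write $\forall X\varphi$ for $\neg\exists X\neg\varphi$. A formula is \textbf{closed} if it has no free set variables.
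\end{definition}

\begin{example}\label{ex:inf}
For a fresh variable $X$, the formula $\Diamond^\infty\varphi:=\forall X\dia{R}(\varphi\wedge\neg X)$ says that infinitely many successors satisfy $\varphi$. The formula
\[
\exists X\,[R]\,\forall Y\,\dia{R}(\neg Y\wedge\dia{R}X)
\]
has an outer variable in the scope of an inner quantifier. It says that there is one finite set $X$ such that every successor has infinitely many successors with an edge into $X$.
\end{example}

\begin{example}
The formula $\exists X[R]\dia{R}X$ cannot be expressed by counting neighbors. Take a complete bipartite graph with two countably infinite sides and edges from left to right, and add a root with an edge to every left vertex. The formula holds at the root. It fails if the root is attached in this way to countably infinitely many disjoint copies of the graph. Yet in each of the three layers the numbers of successors and predecessors are the same in both models.
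\end{example}

\begin{example}
An automaton with transition costs $0$ and $1$ is \emph{limited} if there is a bound $b$ such that each accepted word has an accepting run of cost at most $b$. Regard it as a transducer that outputs a fixed letter for each unit of cost, and let $V(p)$ be the accepted language. The automaton is limited if and only if $\exists X[U](p\to\dia{R}X)$ holds.
\end{example}

\section{Limits of families of languages}\label{sec:limits}

By positivity, a quantified variable need only range over the sets $S\cap\Sigma^{\leq n}$. A formula with $k$ free variables thus defines a family of languages indexed by $\N^k$. We pass to a limit in which a single finite monoid will serve the whole family.

\subsection{Hyperwords}

Fix $k\geq0$ and a nonprincipal ultrafilter $\U$ on $\N$. Write $(\U x)P(x)$ for $\{x\mid P(x)\}\in\U$. For a statement $P$ about tuples $n,m\in\N^k$, put
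\[
\Lim P\quad:\Longleftrightarrow\quad(\U n_1)(\U m_1)\cdots(\U n_k)(\U m_k)\,P(n,m).
\]
The operator $\Lim$ commutes with the boolean connectives, and
\[
\Lim\,[n_1<m_1<\dots<n_k<m_k].
\]
If $P$ does not involve $n$, we read $\Lim P$ as `$P$ holds for almost all $m$'.

For a set $Y$, let $\widehat Y$ be the set of functions $m\mapsto y(m)$ from $\N^k$ to $Y$, where functions that agree for almost all $m$ are identified. Operations are extended pointwise, and a relation holds if it holds for almost all $m$. We identify $Y$ with the constant functions. If $Y$ is finite or $k=0$, then $\widehat Y=Y$. The elements of $\widehat\N$ are \textbf{hyperintegers}, and those of the monoid $\widehat{A^*}$ are \textbf{hyperwords} over $A$. They depend on $m$ only, never on $n$.

A \textbf{list} $y_1,\dots,y_d$, for a hyperinteger $d\geq1$, consists of an ordinary list of length $d(m)$ for each $m$. An \textbf{index} is a hyperinteger $j$ with $1\leq j\leq d$, and $y_j$ denotes the function $m\mapsto y_{j(m)}(m)$. A list of words has a product $u_1\cdots u_d$, which is a hyperword.

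Let $\eta\in\{+,-\}^k$. A statement is \textbf{$\eta$-monotone} if it stays true when we increase an $n_i$ with $\eta_i=+$, or decrease an $n_i$ with $\eta_i=-$, keeping everything else fixed. For such statements $\Lim$ also commutes with quantifiers.

\begin{lemma}\label{lem:exchange}
Let $Y\neq\emptyset$ and let $P$ be $\eta$-monotone.
\begin{enumerate}
\item[(a)] $\Lim[\exists y\in Y\;P(y,n,m)]$ holds if and only if $\Lim P(y(m),n,m)$ holds for some $y\in\widehat Y$. The same is true for the universal quantifier.
\item[(b)] Suppose that for every index $j\leq d$ there is $y\in\widehat Y$ with $\Lim P(y,j,n,m)$. Then there is a list $y_1,\dots,y_d$ with $\Lim P(y_j,j,n,m)$ for every index $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The universal case follows by negation. In the existential case the implication from right to left is clear, and so is the case $k=0$.

Let $k=1$ and assume the left side. If $\eta_1=+$, fix $n_0$ such that $P(y,n_0,m)$ has a witness $y$ for almost all $m$, and let $y(m)$ be such a witness. It works for all $n\geq n_0$. If $\eta_1=-$, then for every $n$ there is a witness for almost all $m$. Let $g(m)$ be the largest $n\leq m$ for which $P(y,n,m)$ has a witness, and let $y(m)$ be that witness; choose $y(m)$ arbitrarily if there is no such $n$. For each $n$ and almost all $m$ we have $g(m)\geq n$, and hence $P(y(m),n,m)$.

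For $k>1$, fix $n_1,m_1$ and apply the induction hypothesis to the remaining coordinates. This replaces the inner limit by $\exists z\,P'(z,n_1,m_1)$, where $z$ ranges over the functions $\N^{k-1}\to Y$ and $P'$ is the inner limit of $P(z(m_2,\dots,m_k),n,m)$. The statement $P'$ is $\eta_1$-monotone in $n_1$, so the case $k=1$ applies.

(b) By (a), the hypothesis gives $\Lim[\forall j\leq d(m)\,\exists y\,P]$. For fixed $n,m$ the witnesses can be collected in a finite list. Hence
\[
\Lim\,[\exists(y_1,\dots,y_{d(m)})\;\forall j\leq d(m)\;P(y_j,j,n,m)].
\]
Two further applications of (a) give the claim. \eop
\end{proof}

\begin{definition}
An \textbf{$\eta$-family} over $A$ is a map $L$ from $\N^k$ to subsets of $A^*$ such that the statement $u\in L(n)$ is $\eta$-monotone. Its \textbf{limit} is
\[
\lim L=\{u\in\widehat{A^*}\mid\Lim[u(m)\in L(n)]\}.
\]
\end{definition}

Operations on families are performed separately for each $n$. Limits commute with boolean operations and with inverse morphisms. For a morphism $f$, Lemma~\ref{lem:exchange}(a) gives
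\begin{equation}\label{eq:image}
\lim f(L)=f(\lim L).
\end{equation}
For $k=0$ a family is an ordinary language, equal to its limit.

\subsection{Orders of magnitude}

The \textbf{level} $\ell(d)$ of a hyperinteger $d$ is the number of $i\leq k$ with $\Lim[d(m)>n_i]$. Since $\Lim[n_1<\dots<n_k]$, we have $\Lim[d(m)>n_i]$ exactly when $\ell(d)\geq i$.

\begin{lemma}\label{lem:level}
\begin{enumerate}
\item[(a)] The level is monotone, the coordinate function $m_i$ has level $i$, and the hyperintegers of level $0$ are the constants.
\item[(b)] If $d,d'\geq1$, then $\ell(d+d')=\ell(dd')=\max(\ell(d),\ell(d'))$.
\item[(c)] For a constant $c\geq1$, both $\lfloor d/c\rfloor$ and $\lfloor d^{1/c}\rfloor$ have level $\ell(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition $\ell(d)<i$ is equivalent to
\[
(\U m_1)\cdots(\U m_{i-1})\;\exists b\in\N\;(\U m_i)\cdots(\U m_k)\;d(m)\leq b .
\]
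This gives (a). The condition is preserved by sums and products, which gives (b). Claim (c) follows from $d\leq c(\lfloor d/c\rfloor+1)$ and $d\leq(\lfloor d^{1/c}\rfloor+1)^c$. \eop
\end{proof}

\section{Recognizers for families of languages}\label{sec:rec}

\subsection{Monoids with several stabilizations}

An \textbf{ordered monoid} is a monoid with a partial order that is compatible with the product. We write $\dn E$ for the downward closure of a subset $E$.

\begin{definition}
An \textbf{$\eta$-monoid} is a finite ordered monoid $M$ that assigns to each idempotent $e$ idempotents $e^{(0)},\dots,e^{(k)}$, such that:
\begin{description}
\item[(M1)] $e^{(0)}=e$ and $e\,e^{(i)}=e^{(i)}e=e^{(i)}$;
\item[(M2)] $e\leq f$ implies $e^{(i)}\leq f^{(i)}$;
\item[(M3)] for $i\geq1$, $e^{(i)}\leq e^{(i-1)}$ if $\eta_i=+$, and $e^{(i)}\geq e^{(i-1)}$ if $\eta_i=-$.
\end{description}
For $E\subseteq M$, let $\cl_i(E)$ be the least superset of $E$ that is closed under products and under the operations $e\mapsto e^{(j)}$ with $j\leq i$.
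\end{definition}

The element $e^{(i)}$ describes $d$ repetitions of $e$, where $d$ has level $i$.

\begin{definition}
A monoid morphism $h:\widehat{A^*}\to M$ into an $\eta$-monoid is \textbf{admissible} if:
\begin{description}
\item[(H1)] for each $a\in M$ there is an $\eta$-family $L_a$ with $\{u\mid h(u)\geq a\}=\lim L_a$;
\item[(H2)] for every product $u=u_1\cdots u_d$ and idempotent $e$, if $h(u_j)\geq e$ for all indices $j$ then $h(u)\geq e^{(\ell(d))}$, and likewise with $\leq$ in both places.
\end{description}
A \textbf{recognizer} of an $\eta$-family $L$ is a triple $(M,h,F)$ with $h$ admissible, $F\subseteq M$ upward closed, and $\lim L=h^{-1}(F)$. Its \textbf{description} consists of $M$, $F$ and the values of $h$ on the letters of $A$.
\end{definition}

Our algorithms handle only descriptions, which are finite. Condition (H2) is automatic when $\ell(d)=0$. The set $\{u\mid h(u)\leq a\}$ is the complement of $\bigcup_{b\not\leq a}\lim L_b$, so
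\begin{equation}\label{eq:dual}
\{u\mid h(u)\leq a\}\text{ is the limit of a $(-\eta)$-family.}
\end{equation}

\subsection{Factorization trees}

Let $M$ be an $\eta$-monoid and $\rho:\N\to\{0,\dots,k\}$. A \textbf{$\rho$-tree} for a nonempty word over $M$ is an ordered $M$-labeled tree whose leaves spell the word and whose inner nodes are of two kinds:
\begin{itemize}
\item a node with two children, labeled by the product of their labels;
\item a node with $c\geq3$ children that all have the same idempotent label $e$, itself labeled by $e^{(\rho(c))}$.
\end{itemize}
For $\rho=0$ this notion involves only the product. Simon's theorem \cite{Simon} states that for every finite monoid there is $B_0$ such that every nonempty word has a $0$-tree of height at most $B_0$. The next lemma is a version of \cite[Theorem 3.3]{ColCost} for several stabilizations.

\begin{lemma}\label{lem:trees}
There is a number $B$, depending only on $M$, such that for every $\rho$ every nonempty word over $M$ has a $\rho$-tree of height at most $B$.
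\end{lemma}

\begin{proof}
We prove the bound $|I|(B_0+2)$ for words over a two-sided ideal $I$, by induction on $|I|$. The empty ideal is trivial. Otherwise let $J$ be a maximal $\mathcal J$-class in $I$, so that $I'=I\setminus J$ is an ideal.

If $e\in I$ is idempotent and $f=e^{(j)}\neq e$, then $f\in I'$. Indeed, $f=ef\in I$. If $f$ were in $J$, then $e\in J$ by maximality. In a finite monoid, if $ef$ is $\mathcal J$-equivalent to $e$, then $e\in efM$. So $e=ft$ for some $t$, and $f=fe=ft=e$, a contradiction.

We claim that a nonempty word over $I$ with no $\rho$-tree of height at most $B_0$ has a nonempty prefix with a $\rho$-tree of height at most $B_0+1$ and root label in $I'$. Let $w$ be its shortest nonempty prefix with no $\rho$-tree of height at most $B_0$, and take a $0$-tree for $w$ of height at most $B_0$. This tree has a node with $c\geq3$ children labeled by some $e$ with $e^{(\rho(c))}\neq e$. Choose such a node with no other such node below it, and write $w=xyx'$, where $y$ is the word below the node. Relabeling the node gives a $\rho$-tree for $y$ with root label in $I'$. By minimality, $x$ is empty or has a $\rho$-tree of height at most $B_0$. Hence $xy$ is the required prefix.

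By the claim, any word over $I$ can be cut as $w_1\cdots w_qw'$, where each $w_j$ has a $\rho$-tree of height at most $B_0+1$ with root label in $I'$, and $w'$ is empty or has a $\rho$-tree of height at most $B_0$. If $q=0$ we are done. Otherwise apply the induction hypothesis to the word of root labels, graft the trees of the $w_j$ onto its leaves, and attach the tree of $w'$, if any, by a binary node. The height is at most $(|I'|+1)(B_0+2)$. \eop
\end{proof}

\subsection{Values of long products}

In this subsection $h:\widehat{C^*}\to M$ is admissible and $E\subseteq M$. We bound the value of a long product first from above and then from below.

\begin{lemma}\label{lem:upper}
Let $v=v_1\cdots v_d$ with $h(v_j)\in\dn E$ for all indices $j$, and let $i=\ell(d)$. Then $h(v)\leq z$ for some $z\in\cl_i(E)$. If $i\geq1$, one can take $z=x\,e^{(i)}y$ with $x,e,y\in\cl_i(E)$ and $e$ idempotent.
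\end{lemma}

\begin{proof}
If $i=0$, then $d$ is constant and the claim is clear. Let $i\geq1$. By \eqref{eq:dual} and Lemma~\ref{lem:exchange}(b) there is a hyperword $a_1\cdots a_d$ over $E$ with $h(v_j)\leq a_j$ for all indices $j$.

Take $B$ from Lemma~\ref{lem:trees} and put $D=\lfloor d^{1/(B+1)}\rfloor$, which has level $i$. With $m_0=2$, define for $1\leq l\leq i$
\[
t_l=\begin{cases}\min(D,m_l)&\text{if }\eta_l=+,\\ \min(D,m_{l-1})&\text{if }\eta_l=-.\end{cases}
\]
Then $t_1\leq\dots\leq t_i\leq D$. The level of $t_l$ is $l$ if $\eta_l=+$, and $l-1$ otherwise. Let $\rho_m(c)$ be the number of $l\leq i$ with $c>t_l(m)$. For a hyperinteger $c\leq d$, let $\rho(c)$ be the value that $\rho_m(c(m))$ takes for almost all $m$. For every idempotent $e$ we have
\begin{equation}\label{eq:round}
e^{(\ell(c))}\leq e^{(\rho(c))}.
\end{equation}
Indeed, if $\ell(c)<l\leq\rho(c)$, then $t_l<c$, so $\ell(t_l)<l$ and $\eta_l=-$. If $\rho(c)<l\leq\ell(c)$, then $c\leq t_l$, so $\ell(t_l)\geq l$ and $\eta_l=+$. In both cases \eqref{eq:round} follows by applying (M3) to each $l$ in the interval.

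For each $m$ choose a $\rho_m$-tree $T(m)$ of height at most $B$ for the word $(a_1\cdots a_d)(m)$. All its labels lie in $\cl_i(E)$. Let $\nu$ be any choice of a node $\nu(m)$ in each $T(m)$. The label, the kind and the height of $\nu(m)$ are constant for almost all $m$. Let $v_\nu$ be the product of the factors $v_j$ below $\nu$.

We show by induction on the height of $\nu$ that $h(v_\nu)$ is at most the label of $\nu$. For leaves this is the choice of the $a_j$. For binary nodes it holds because $h$ is a morphism. If $\nu$ has $c\geq3$ children with label $e$, the induction hypothesis applies to the $j$th child for every index $j\leq c$. Then (H2) and \eqref{eq:round} give $h(v_\nu)\leq e^{(\ell(c))}\leq e^{(\rho(c))}$, as required. Thus $h(v)\leq z$, where $z$ is the label of the root.

For almost all $m$ we have $D\geq2$ and $d>D^B$, so some node of $T(m)$ has more than $D$ children. Its label has the form $e^{(i)}=e\,e^{(i)}e$ with $e\in\cl_i(E)$. By (M1), the label of a parent is obtained from that of any child by multiplication with an element of $\cl_i(E)$. Hence $z$ has the required form. \eop
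\end{proof}

A nonempty hyperword $w=a_1\cdots a_q$ over $E$ \textbf{forces} $z\in M$ if $h(v_1\cdots v_q)\geq z$ for every list of words such that $h(v_j)\geq a_j$ for all indices $j$.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item[(a)] Each $z\in\cl_i(E)$ is forced by a hyperword $w$ over $E$. If $i\geq1$ and $D$ has level $i$, one can take $|w|\leq D$.
\item[(b)] Let $\ell(d)=i\geq1$ and $x,e,y\in\cl_i(E)$, with $e$ idempotent. Then $x\,e^{(i)}y$ is forced by a hyperword $w$ over $E$ with $d/2\leq|w|\leq d$.
\end{enumerate}
\end{lemma}

\begin{proof}
A letter forces itself. If $w,w'$ force $z,z'$, then $ww'$ forces $zz'$. If $w$ forces an idempotent $e$ and $q\geq1$ is a hyperinteger, then $w^q$ forces $e^{(\ell(q))}$, by (H2) applied to the $q$ blocks.

(a) The case $i=0$ follows at once. For $i\geq1$ use induction on the generation of $z$, for all $D$ of level $i$ together. For a product, use the bound $\lfloor D/2\rfloor$ for both factors. For $z=e^{(j)}$ with $1\leq j\leq i$, force $e$ by some $w$ with $|w|\leq\lfloor\sqrt D\rfloor$, and take $w^q$ with $q=\min(m_j,\lfloor\sqrt D\rfloor)$. By Lemma~\ref{lem:level} these bounds have level $i$, and $q$ has level $j$.

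(b) Force $x,e,y$ by $w_x,w_e,w_y$ of length at most $\sqrt d$. Let $q$ be maximal such that $w=w_xw_e^qw_y$ has length at most $d$. Then $\sqrt d-3\leq q\leq d$, so $\ell(q)=i$. Moreover $|w|>d-\sqrt d\geq d/2$. \eop
\end{proof}

\subsection{Closure properties}

In the next three lemmas, `effectively' means that a description of the new recognizer can be computed from descriptions of the given ones.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] A regular language, viewed as a constant family, effectively has a recognizer. So does the family $L(n)=A^{\leq n_i}$, if $\eta_i=+$.
\item[(b)] The $\eta$-families with a recognizer are effectively closed under union, intersection and inverse morphisms.
\item[(c)] If an $\eta$-family has a recognizer, then its complement effectively has one as a $(-\eta)$-family.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a regular language take a morphism $\mu$ into a finite monoid that recognizes it. Order the monoid by equality, put $e^{(j)}=e$, and let $h(u)$ be the value of $\mu(u(m))$ for almost all $m$. Condition (H1) holds with constant families. If $h(u_j)=e$ for all indices $j$, then for almost all $m$ all factors have value $e$ under $\mu$, by Lemma~\ref{lem:exchange}(a). This gives (H2).

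For $A^{\leq n_i}$ take the chain $0<a<1$ with minimum as the product. Put $a^{(j)}=0$ for $j\geq i$, and $e^{(j)}=e$ in all other cases. Then (M1)--(M3) hold. Let $h(\varepsilon)=1$. For $u\neq\varepsilon$, let $h(u)=a$ if $\ell(|u|)<i$, and $h(u)=0$ otherwise. By Lemma~\ref{lem:level} this is a morphism. We have $\lim L=h^{-1}(\{a,1\})$, and (H1) follows. Condition (H2) is immediate for $e\in\{0,1\}$. If all $h(u_j)\leq a$, it follows from $|u|\geq d$. If all $h(u_j)\geq a$, it follows from $|u|\leq d\,|u_j|$, where $j$ is the index of a longest factor.

(b) For union and intersection take the direct product of the two monoids and of the two morphisms. For the inverse image under $g$ take $(M,h\circ g,F)$, with the families $g^{-1}(L_a)$ in (H1).

(c) Reverse the order and complement $F$. Then (H1) is \eqref{eq:dual}, the signs in (M3) are reversed, and the other conditions are self-dual. \eop
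\end{proof}

\begin{lemma}\label{lem:proj}
Let $f:C^*\to A^*$ be alphabetic. If an $\eta$-family $L$ over $C$ has a recognizer, then so does $f(L)$, effectively.
\end{lemma}

\begin{proof}
Let $(M,h,F)$ recognize $L$. The downward closed subsets of $M$ form a semigroup under $E\cdot E'=\dn(EE')$, ordered by inclusion. For $u\in\widehat{A^*}$ put
\[
H(u)=\dn\{h(v)\mid v\in\widehat{C^*},\ f(v)=u\}.
\]
As $f$ is alphabetic, every factorization of $f(v)$ lifts to one of $v$, for each $m$. Hence $H(uu')=H(u)\cdot H(u')$. In particular $E_0=H(\varepsilon)$ is idempotent, and $H$ is a morphism into the monoid $M'$ of all downward closed $E$ with $E_0\cdot E\cdot E_0=E$. For an idempotent $E\in M'$ define
\[
E^{(i)}=\dn\{x\,e^{(i)}y\mid x,e,y\in\cl_i(E),\ e\text{ idempotent}\}.
\]
We verify the five conditions in turn.

\smallskip\noindent(M1) We have $\cl_0(E)=E$, so $E^{(0)}\subseteq E$. Conversely, each $a\in E$ lies below products $a_1\cdots a_q$ of arbitrarily many elements of $E$. For large $q$, Ramsey's theorem gives a nonempty infix of $a_2\cdots a_{q-1}$ with idempotent product. Hence $a\in E^{(0)}$.

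Clearly $E\cdot E^{(i)}\subseteq E^{(i)}$. Each $x\in\cl_i(E)$ lies below some $ax'$ with $a\in E$ and $x'\in\cl_i(E)$. This follows by induction on the generation of $x$, from $E=E\cdot E$ and $e^{(j)}=e\,e^{(j)}$. Thus $E\cdot E^{(i)}=E^{(i)}$, and symmetrically $E^{(i)}\cdot E=E^{(i)}$. In particular $E^{(i)}\in M'$. Finally, $E^{(i)}$ is closed under products and $x\,e^{(i)}y=(x\,e^{(i)}e)(e\,e^{(i)}y)$, so $E^{(i)}$ is idempotent.

\smallskip\noindent(M2) The definition of $E^{(i)}$ is monotone in $E$.

\smallskip\noindent(M3) If $\eta_i=-$, then $x\,e^{(i-1)}y\leq x\,e^{(i)}y$, so $E^{(i-1)}\subseteq E^{(i)}$. Let $\eta_i=+$. We show by induction that every $z\in\cl_i(E)$ lies below some $z'\in\cl_{i-1}(E)$. If $z$ is idempotent, such a $z'$ can be replaced by its idempotent power. Elements of $E$ and products present no difficulty. For $z=e^{(j)}$, conditions (M2) and (M3) in $M$ give $z\leq(e')^{(\min(j,i-1))}$. It follows that $x\,e^{(i)}y\leq x'(e')^{(i-1)}y'$, so $E^{(i)}\subseteq E^{(i-1)}$.

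\smallskip\noindent(H1) By \eqref{eq:image}, $H(u)\supseteq E$ if and only if $u\in\lim\bigcap_{a\in E}f(L_a)$.

\smallskip\noindent(H2) Let $u=u_1\cdots u_d$ with $i=\ell(d)\geq1$, and let $E$ be idempotent.

Suppose that $H(u_j)\subseteq E$ for all indices $j$, and let $f(v)=u$. Write $v=v_1\cdots v_d$ with $f(v_j)=u_j$. Then every $h(v_j)$ is in $E$, and Lemma~\ref{lem:upper} gives $h(v)\in E^{(i)}$. Hence $H(u)\subseteq E^{(i)}$.

Suppose that $H(u_j)\supseteq E$ for all indices $j$, and let $z=x\,e^{(i)}y$ be as in the definition of $E^{(i)}$. By Lemma~\ref{lem:lower}(b), $z$ is forced by some $a_1\cdots a_q$ over $E$ with $d/2\leq q\leq d$. Merge the first $2(d-q)$ factors of $u$ in pairs. This gives $u=u'_1\cdots u'_q$, and $H(u'_j)\supseteq E$ for all indices $j$ because $E\cdot E=E$. So for each index $j$ there is $v$ with $f(v)=u'_j$ and $h(v)\geq a_j$. Apply Lemma~\ref{lem:exchange}(b) to the $\eta$-monotone statement
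\[
f(v)=u'_j(m)\quad\text{and}\quad v\in L_{a_j(m)}(n).
\]
We obtain a list $v_1,\dots,v_q$ with $f(v_1\cdots v_q)=u$ and $h(v_j)\geq a_j$ for all indices $j$. Then $h(v_1\cdots v_q)\geq z$, so $z\in H(u)$. Hence $H(u)\supseteq E^{(i)}$.

\smallskip
Let $F'=\{E\in M'\mid E\cap F\neq\emptyset\}$. By \eqref{eq:image}, and since $F$ is upward closed, $(M',H,F')$ recognizes $f(L)$.

It remains to compute its description. For $a\in A\cup\{\varepsilon\}$ let $C_a=\{c\in C\mid f(c)=a\}$, and let $G=\{1\}\cup h(C_\varepsilon)$. We claim that $E_0=\dn\cl_k(G)$. One inclusion is Lemma~\ref{lem:upper}, applied to the factorization of a nonempty hyperword over $C_\varepsilon$ into letters. For the other, force $z\in\cl_k(G)$ by a hyperword over $G$, and replace each of its letters by an element of $C_\varepsilon\cup\{\varepsilon\}$ with that value. The result $v$ has $f(v)=\varepsilon$ and $h(v)\geq z$. Thus $E_0$, $M'$ and $F'$ are computable, and so is $H(a)=\dn(E_0\,h(C_a)\,E_0)$ for each $a\in A$. \eop
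\end{proof}

The last operation eliminates a parameter by discarding the highest stabilization.

\begin{lemma}\label{lem:union}
If an $(\eta,+)$-family $L$ has a recognizer, then so does the $\eta$-family $L^\cup(n)=\bigcup_{t\in\N}L(n,t)$, effectively.
\end{lemma}

\begin{proof}
Regard a function of $m\in\N^k$ as a function of $(m,m_{k+1})$ that ignores $m_{k+1}$. For such a hyperword $u$ and any $(\eta,+)$-family $K$,
\[
(\U n_{k+1})(\U m_{k+1})\;u(m)\in K(n,n_{k+1})\quad\Longleftrightarrow\quad u(m)\in K^\cup(n).
\]
So $u\in\lim K$ if and only if $u\in\lim K^\cup$.

Given a recognizer $(M,h,F)$ of $L$, restrict $h$ to these hyperwords and forget the operation $e\mapsto e^{(k+1)}$. The equivalence above gives (H1) and shows that the preimage of $F$ is $\lim L^\cup$.

For (H2), let $d$ ignore $m_{k+1}$. Its level is the same in both settings. If $j\leq d$ is an index in $k+1$ variables, then for almost all $m$ the function $j(m,\cdot)$ is bounded, and hence constant, on a set in $\U$. So $j$ equals an index that ignores $m_{k+1}$. The hypothesis of (H2) is therefore also the same in both settings. \eop
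\end{proof}

\section{Model checking of \Kf{} in rational Kripke models}\label{sec:mc}

\begin{theorem}\label{thm:main}
Let $\varphi$ be a closed formula of \Kf{} and $\M$ a rational Kripke model. Then $\ext{\varphi}_\M$ is regular, and an automaton for it can be computed from $\varphi$ and the presentation of $\M$.
\end{theorem}

\begin{proof}
Let $\psi$ have its free variables among $X_1,\dots,X_k$. Say that $\eta$ \emph{fits} $\psi$ if all free occurrences of $X_i$ are positive when $\eta_i=+$, and all are negative when $\eta_i=-$. Let $L_\psi(n)$ be the extension of $\psi$ when each $X_i$ has the value $S\cap\Sigma^{\leq n_i}$. If $\eta$ fits $\psi$, then $L_\psi$ is an $\eta$-family. We compute the description of a recognizer for it by induction on $\psi$, for all $k$ and all fitting $\eta$.

\begin{enumerate}
\item If $\psi$ is a proposition, use Lemma~\ref{lem:basic}(a).
\item If $\psi=X_i$, then $\eta_i=+$, and Lemma~\ref{lem:basic}(a,b) applies.
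\item If $\psi=\neg\chi$, then $-\eta$ fits $\chi$ and $L_\psi=S\setminus L_\chi$. This case and that of disjunction follow from Lemma~\ref{lem:basic}.
\item If $\psi=\dia{\alpha}\chi$, then $L_\psi=f(K\cap g^{-1}(L_\chi))$ by \eqref{eq:nivat}. Apply Lemmas~\ref{lem:basic} and~\ref{lem:proj}.
\item If $\psi=\exists X\chi$, rename $X$ as $X_{k+1}$. Then $(\eta,+)$ fits $\chi$. Every finite subset of $S$ lies in one of the finite sets $S\cap\Sigma^{\leq t}$, and $\chi$ is monotone in $X_{k+1}$. Hence $L_\psi=L_\chi^\cup$, and Lemma~\ref{lem:union} applies.
\end{enumerate}

For the closed formula $\varphi$ take $k=0$. Hyperwords are then ordinary words, so the description is a finite monoid recognizing $\ext{\varphi}_\M$ in the usual sense. \eop
\end{proof}

As in \cite{BG}, \emph{global model checking} is the computation of $\ext{\varphi}_\M$, \emph{local model checking} asks whether a given state belongs to this set, and \emph{satisfiability in a model} asks whether it is nonempty.

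\begin{corollary}
All three problems are algorithmically solvable for closed formulae of \Kf{} in rational Kripke models, also in the presence of nominals and of the universal and difference modalities.
\end{corollary}

\begin{proof}
Singletons are regular, and the universal and inequality relations on $S$ are rational. Apply Theorem~\ref{thm:main} and test the automaton for membership or emptiness. \eop
\end{proof}

Each step of the induction takes elementary time, so the total time is bounded by a tower of exponentials of height linear in $|\varphi|$. No elementary bound is possible, even without quantifiers \cite{To}.

\section{Local properties in rational Kripke models}\label{sec:local}

From now on models have one relation $R$ and a fixed finite set of propositions. The two \textbf{directions} are $R$ and $R^{-1}$, and a \textbf{$\delta$-neighbor} is a successor in direction $\delta$. A model is \textbf{locally finite} if each state has finitely many neighbors in both directions. It has \textbf{bounded degree} if these numbers are bounded. The \textbf{$r$-ball} around $s$ is the submodel induced by the states at undirected distance at most $r$ from $s$.

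\begin{definition}
A \textbf{property} $Q$ assigns a truth value $Q(\M,s)$ to every pointed Kripke model. It is \textbf{$r$-local} if this value depends only on the isomorphism type of the pointed $r$-ball around $s$. Its extension in $\M$ is the set of states at which it is true.
\end{definition}

We shall build rational models that look like a given model at the points of a non-regular set, and like a cover of that model at the other points of a regular set. A local property with regular extensions must then agree on the model and its cover.

\subsection{A rational injection}

Post's Correspondence Problem (PCP) asks, given pairs of nonempty words $(x_i,y_i)$, whether $x_{i_1}\cdots x_{i_t}=y_{i_1}\cdots y_{i_t}$ for some nonempty sequence of indices. It is undecidable.

\begin{lemma}\label{lem:sigma}
From an instance of PCP one can compute a regular language $W$ and an injective partial map $\sigma:W\to W$ with rational graph, such that:
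\begin{enumerate}
\item every periodic point of $\sigma$ is a fixed point;
\item $\sigma$ has a fixed point if and only if the instance has a solution.
\end{enumerate}
For the instance $\{(a,a)\}$ the set of fixed points is not regular.
\end{lemma}

\begin{proof}
Let $\Delta$ be the alphabet of the instance. A \emph{block} is a word in $\Delta^*{\bullet}\Delta^*$, where $\bullet$ is a new letter. We use further new letters, called \emph{commands}, which act on blocks as injective partial rational functions:
\[
\mathsf{push}_i(b)=\widetilde{x_i}\,b\,y_i,\qquad\mathsf{pop}_c(c\,b\,c)=b\quad(c\in\Delta).
\]
Here $\widetilde x$ is the reversal of $x$. Let $W$ consist of the words
\[
w=b_0\,\gamma_1\,b_1\cdots\gamma_q\,b_q
\]
in which the $b_j$ are blocks and $\gamma_1\cdots\gamma_q$ is a nonempty sequence of pushes followed by a sequence of pops. If $b_q=\bullet$ and all blocks $b'_j=\gamma_j(b_{j-1})$ are defined, put
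\[
\sigma(w)=\bullet\,\gamma_1\,b'_1\cdots\gamma_q\,b'_q .
\]
This map is injective. A transducer computes it by guessing the next command before reading each block other than the last.

Put $c_0=\bullet$ and $c_j=\gamma_j(c_{j-1})$. By induction on $t$, if $\sigma^t(w)$ is defined, then its $j$th block is $c_j$ for all $j<t$ with $j\leq q$. If $w$ is periodic, then both $w$ and $\sigma(w)$ have the form $\sigma^t(w)$ with $t>q$, so they are equal.

The fixed points are the words with $b_0=b_q=\bullet$ and $b_j=\gamma_j(b_{j-1})$ for all $j$. The pushes $i_1,\dots,i_t$ turn $\bullet$ into $\widetilde x\bullet y$, where $x=x_{i_1}\cdots x_{i_t}$ and $y=y_{i_1}\cdots y_{i_t}$. Pops can turn this block into $\bullet$ exactly when $x=y$. This proves the second claim.

For $\{(a,a)\}$ there is one fixed point for each $t\geq1$, of length $2t^2+4t+1$. These lengths do not form an ultimately periodic set, so the set of fixed points is not regular. \eop
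\end{proof}

\subsection{Covers}

A \textbf{voltage assignment} $\lambda$ for an RKM $\M=(S,R,V)$ is a finite list of pairs $(R_e,\lambda_e)$, where $\lambda_e\in\N$ and the $R_e$ are rational relations with union $R$. The $R_e$ may overlap. The model $\M^\lambda$ has the states $S\times\Z$, the valuation $V(p)\times\Z$, and an edge from $(u,z)$ to $(v,z+\lambda_e)$ whenever $uR_ev$.

\begin{lemma}\label{lem:transfer}
Let $Q$ be $r$-local, and suppose that $Q(\M,s)\neq Q(\M^\lambda,(s,0))$ for some RKM $\M$, state $s$ and voltage assignment $\lambda$. Then:
\begin{enumerate}
\item[(a)] the extension of $Q$ is not regular in some RKM;
\item[(b)] for one of $Q$ and $\neg Q$ it is undecidable, given an RKM and a regular set $Z$ of states, whether the property holds somewhere in $Z$.
\end{enumerate}
If $\M$ is finite, both claims hold for RKMs of bounded degree.
\end{lemma}

\begin{proof}
After negating $Q$ if necessary, assume that $Q(\M,s)$ is true. Take $W$ and $\sigma$ from Lemma~\ref{lem:sigma}, and let $\#$ be a new letter. Let $\mathcal N$ have the states $S\#W$, the valuation $V(p)\#W$, and the edges
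\[
u\#w\;\longrightarrow\;v\#\sigma^{\lambda_e}(w)\qquad\text{whenever $uR_ev$ and $\sigma^{\lambda_e}(w)$ is defined.}
\]
This is an RKM, computable from the instance of PCP. If $\M$ is finite, then $\mathcal N$ has bounded degree, since $\sigma$ is injective.

Let $\Lambda$ bound all $\lambda_e$. Let $W_0$ be the intersection of the domain and the range of $\sigma^{(r+1)\Lambda}$. This set is effectively regular and contains all fixed points. Consider $w\in W_0$.

If $w$ is fixed, then $S\#w$ is a copy of $\M$ with no edges to or from other states. So $Q$ is true at $s\#w$.

If $w$ is not fixed, then it is not periodic. By injectivity, the words $\sigma^z(w)$ with $|z|\leq(r+1)\Lambda$, which are all defined, are pairwise distinct. So the map $(u,z)\mapsto u\#\sigma^z(w)$ is injective in this range. For $|z|\leq r\Lambda$ and either direction $\delta$, it maps the $\delta$-neighbors of $(u,z)$ in $\M^\lambda$ onto the $\delta$-neighbors of its image in $\mathcal N$. Hence the $r$-balls around $(s,0)$ and $s\#w$ are isomorphic, and $Q$ is false at $s\#w$.

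Thus, within the regular set $Z=s\#W_0$, the property holds exactly at the states $s\#w$ with $\sigma(w)=w$. Both claims follow from Lemma~\ref{lem:sigma}. \eop
\end{proof}

Call $Q$ \textbf{stable} if $Q(\M,s)=Q(\M^\lambda,(s,0))$ for all finite $\M$ and all $s$ and $\lambda$.

A \textbf{multigraph} $G$ is a finite directed graph, possibly with loops and parallel edges, together with a valuation. Merging parallel edges gives a Kripke model $|G|$. A \textbf{walk} may traverse edges forwards or backwards. It is \textbf{reduced} if no step is followed by the opposite traversal of the same edge.

Let $T_r(G,s)$ be the tree of reduced walks from $s$ of length at most $r$. Each walk carries the propositions of its endpoint, and is joined to each of its one-step extensions by an edge oriented like the edge traversed. For a walk of length less than $r$ ending at $v$, its successors correspond bijectively to the edges leaving $v$, and its predecessors to the edges entering $v$. For a rooted tree $T$ we write $Q(T)$ for the value of $Q$ at the root.

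\begin{lemma}\label{lem:cover}
If $Q$ is $r$-local and stable, then $Q(|G|,s)=Q(T_r(G,s))$ for every multigraph $G$ and vertex $s$.
\end{lemma}

\begin{proof}
The \emph{girth} of $G$ is the least length of a nonempty closed reduced walk, or $\infty$ if there is none. If it exceeds $2r+1$, then the $r$-ball around $s$ in $|G|$ is isomorphic to $T_r(G,s)$. It therefore suffices to increase a finite girth without changing either side of the equation.

Number the edges $1,\dots,q$. Let $R_e$ consist of the pair of endpoints of edge $e$, and put $\lambda_e=2^e$ and $N=(2r+3)2^q$. Let $G'$ have the vertices $(v,z)$ with $v$ in $G$ and $z\in\Z/N\Z$, carrying the propositions of $v$. For each $z$ and each edge $e$ from $v$ to $v'$, let it have an edge from $(v,z)$ to $(v',z+2^e)$.

Reduction modulo $N$ is injective on the integers $z$ with $|z|\leq(r+1)2^q$. So the $r$-balls around $(s,0)$ in $|G|^\lambda$ and in $|G'|$ are isomorphic, and stability gives $Q(|G'|,(s,0))=Q(|G|,s)$. Reduced walks lift uniquely, so $T_r(G',(s,0))\cong T_r(G,s)$.

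A closed reduced walk in $G'$ projects to one of the same length in $G$, along which the signed sum of the $\lambda_e$ is divisible by $N$. A shortest nonempty closed reduced walk in $G$ repeats no vertex except its starting point, and hence uses no edge twice. Its signed sum is therefore nonzero and has absolute value less than $2^{q+1}\leq N$. Hence $G'$ has greater girth than $G$. \eop
\end{proof}

\subsection{A characterization of \Kt}

\begin{definition}
An \textbf{$r$-unfolding} of a finite pointed model $(\M,s)$ is a finite rooted tree $T$ of height at most $r$, with a valuation and with each edge oriented one way, together with a map $\pi:T\to\M$ such that:
\begin{enumerate}
\item $\pi$ maps the root to $s$ and edges to edges, and $v$ and $\pi(v)$ satisfy the same propositions;
\item if $v$ has depth less than $r$ and $t$ is a $\delta$-neighbor of $\pi(v)$, then $v$ has at least two $\delta$-neighbors in $\pi^{-1}(t)$.
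\end{enumerate}
\end{definition}

At least one of the two neighbors in the second condition is a child of $v$.

\begin{lemma}\label{lem:unfold}
If $Q$ is $r$-local and stable, then $Q(T)=Q(\M,s)$ for every $r$-unfolding $T$ of a finite pointed model $(\M,s)$.
\end{lemma}

\begin{proof}
Let $G$ be obtained by doubling every edge of $\M$. Then $T_r(G,s)$ is an $r$-unfolding, and the claim holds for it by Lemma~\ref{lem:cover}. It remains to show that $Q(T)=Q(T')$ for any two $r$-unfoldings.

Say that $T$ and $T'$ \emph{agree to depth $j$} if their parts of depth at most $j$ are isomorphic as rooted trees, by an isomorphism that preserves orientations and commutes with the maps to $\M$. Any two unfoldings agree to depth $0$. We prove by downward induction on $j$ that agreement to depth $j$ implies $Q(T)=Q(T')$. This is trivial for $j=r$.

Let $j<r$, and identify the parts of depth at most $j$. Fix a node $v$ of depth $j$, a direction $\delta$ and a state $t$, and count the children of $v$ that are $\delta$-neighbors of $v$ and lie over $t$. This number is positive in both trees if $t$ is a $\delta$-neighbor of $\pi(v)$, and zero in both otherwise. So by adding parallel copies of edges between depths $j$ and $j+1$ we can make the numbers of edges to such children equal, for all $v,\delta,t$. This gives multigraphs $G_1,G'_1$ with $|G_1|=T$ and $|G'_1|=T'$.

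Let $T_1,T'_1$ be their trees of reduced walks of length at most $r$ from the root. By Lemma~\ref{lem:cover}, $Q(T_1)=Q(T)$ and $Q(T'_1)=Q(T')$. Map each walk to the image in $\M$ of its endpoint. A walk of length less than $r$ ends at a node of depth less than $r$, and has at least as many $\delta$-neighbors over each $t$ as that node. So $T_1$ and $T'_1$ are $r$-unfoldings.

There are no parallel edges between nodes of depth at most $j$. Hence the first $j+1$ steps of a reduced walk from the root all lead away from it. By the choice of the multiplicities, $T_1$ and $T'_1$ therefore agree to depth $j+1$, and the induction hypothesis applies. \eop
\end{proof}

\begin{theorem}\label{thm:converse}
For an $r$-local property $Q$ over finitely many propositions, the following are equivalent.
\begin{enumerate}
\item Some \Kt-formula of modal rank at most $r$ agrees with $Q$ in all locally finite Kripke models.
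\item The extension of $Q$ is regular in every locally finite RKM.
\item There is an algorithm that, given a locally finite RKM and a regular set $Z$ of states, decides whether $Q$ holds somewhere in $Z$ and whether it holds everywhere in $Z$.
\end{enumerate}
In 2 and 3, `locally finite' may be replaced by `of bounded degree'.
\end{theorem}

\begin{proof}
Statement 1 implies 2 and 3 by the theorem of \cite{BG}, which is the quantifier-free case of Theorem~\ref{thm:main}. Conversely, assume 2 or 3 for models of bounded degree. By Lemma~\ref{lem:transfer}, $Q$ is stable.

Write $s\equiv_j s'$ if the states $s,s'$ satisfy the same \Kt-formulae of modal rank at most $j$. We use two standard facts \cite[Chapter 2]{BRV}. The relation $\equiv_j$ has finitely many classes, each defined by a formula of rank at most $j$. If $s\equiv_{j+1}s'$, then every $\delta$-neighbor of either state is $\equiv_j$-equivalent to a $\delta$-neighbor of the other.

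Let $(\M,s_0)$ and $(\M',s'_0)$ be finite, with $s_0\equiv_r s'_0$. Form the tree of all sequences
\[
(s_0,s'_0)\,(\delta_1,\iota_1,s_1,s'_1)\cdots(\delta_j,\iota_j,s_j,s'_j),\qquad j\leq r,
\]
where $\iota_l\in\{1,2\}$, the states $s_l$ and $s'_l$ are $\delta_l$-neighbors of $s_{l-1}$ and $s'_{l-1}$ respectively, and $s_l\equiv_{r-l}s'_l$. Such a sequence carries the propositions of $s_j$ and, if $j\geq1$, is a $\delta_j$-neighbor of its parent. The maps to $s_j$ and to $s'_j$ make this tree an $r$-unfolding of both models. By Lemma~\ref{lem:unfold}, $Q(\M,s_0)=Q(\M',s'_0)$.

Hence, on finite models, $Q$ agrees with a disjunction $\varphi$ of formulae defining $\equiv_r$-classes. Both $Q$ and $\varphi$ are $r$-local, and the $r$-balls of a locally finite model are finite. So they agree on all locally finite models. \eop
\end{proof}

\begin{remark}
The positivity condition in \Kf{} cannot be dropped. The expression $\exists X(X\wedge[R]\neg X)$ says that the current state has no loop. This is a local property that distinguishes a loop from a cycle of length two, which \Kt{} cannot do. By Theorem~\ref{thm:converse}, its extension is not regular in some RKM.
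\end{remark}

\subsection{Counting modalities}

The logic \Ct{} of \cite{BG} extends \Kt{} with $\Diamond^\infty$ and with the modalities $\Diamond^{\geq k}$, $\Diamond^{\leq k}$ and $\Diamond^{k}$, for at least, at most and exactly $k$ successors. We take $\Diamond^\infty$ and $\Diamond^{\geq k}$, $k\geq1$, as primitive, and the others as boolean abbreviations. Let $\varphi^\flat$ be obtained from $\varphi$ by replacing every $\Diamond^{\geq k}$ with $\dia{R}$. For this logic no restriction to locally finite models is needed.

\begin{theorem}\label{thm:counting}
A formula $\varphi$ of \Ct{} has a regular extension in every RKM if and only if $\varphi$ and $\varphi^\flat$ have the same extension in every RKM. In that case the extension is effectively regular. Otherwise satisfiability in a given RKM is undecidable for one of the fixed formulae $p\wedge\varphi$ and $p\wedge\neg\varphi$, where $p$ is a fresh proposition.
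\end{theorem}

\begin{proof}
By Example~\ref{ex:inf} and Theorem~\ref{thm:main}, the extension of $\varphi^\flat$ is effectively regular. Suppose that $\varphi$ and $\varphi^\flat$ differ at a state $s$ of an RKM $\M$.

Choose $q\geq1$ at least as large as every $k$ occurring in $\varphi$, and let $\lambda$ be the list $(R,1),\dots,(R,q)$. In $\M^\lambda$, a state $(u,z)$ has exactly $q$ many $\delta$-neighbors over each $\delta$-neighbor of $u$, and no others. By induction, each subformula $\psi$ of $\varphi$ holds at $(u,z)$ if and only if $\psi^\flat$ holds at $u$. The case of $\Diamond^{\geq k}$ uses $1\leq k\leq q$, and that of $\Diamond^\infty$ uses the finiteness of $q$.

Thus $\varphi$ has different values at $(\M,s)$ and at $(\M^\lambda,(s,0))$. It is $r$-local, where $r$ is its modal rank. Apply Lemma~\ref{lem:transfer}, taking $V(p)=Z$ for the last claim. \eop
\end{proof}

\begin{corollary}
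The modality $\Diamond^\infty$ effectively preserves regularity in rational Kripke models. The modalities $\Diamond^{\geq k+1}$, $\Diamond^{\leq k}$ and $\Diamond^{k}$ do not preserve it for any $k\geq1$.
\end{corollary}

\begin{proof}
The first claim is the case $\varphi=\Diamond^\infty p$. If $\varphi$ is one of the other modalities applied to $\top$, then $\varphi$ and $\varphi^\flat$ differ at a state with exactly $k$ successors. \eop
\end{proof}

\section{Concluding remarks}\label{sec:concl}

On locally finite rational Kripke models, \Kt{} already expresses every local property that always has a regular extension. On arbitrary rational Kripke models there is room for more: quantifiers over finite sets, with positive occurrences and unrestricted nesting, can be added without losing effective regularity.

We have not characterized the local properties that are regular in \emph{all} rational Kripke models. Theorem~\ref{thm:counting} does this within \Ct{} only, and $\Diamond^\infty$ shows that local finiteness cannot simply be removed from Theorem~\ref{thm:converse}. A natural next question is whether every local first-order formula with this property agrees with a \Kt-formula on all rational Kripke models.

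\end{document}
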